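# How Much Can Attention Help? Exact Limits of Content-Dependent Pooling at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much signal attention can place in one pooled representation when its weights depend on the input. The data are sequences of $T=O(d)$ distinct tokens from a two-class Gaussian mixture in $\mathbb R^d$, with means $\pm\mu$ and positional correlation matrix $R$. For fixed weights, the best signal-to-noise ratio is known to be $\|\mu\|^2\lambda_{\max}(R)$. Below the threshold at which one sequence already reveals the signal, we compute the exact optimum over all measurable functions of the sequence, and hence over transformers of any size. It exceeds the fixed-weight value precisely when $T$ is of order $d$. It is attained by taking as weights the top eigenvector of $R(I+\|\mu\|^2R)^{-1}X^\top X$, where $X$ is the sequence. We also find the exact optimum for every number of attention-pooling layers, as the solution of a scalar recursion. Each layer gives a strict gain, while neither nonlinearities nor any fixed number of additional heads improve the optimum. These values give sharp BBP thresholds for principal component analysis of the pooled vectors. For uncorrelated positions, we show that the best score scaling of a last-token softmax head is exactly $1/\sqrt d$.

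## 1 Introduction

Attention (Vaswani et al., 2017) averages tokens with weights computed from the tokens themselves. This dependence on content separates it from an ordinary weighted average, so a statistical account of attention should say how much that dependence is worth.

Seddik (2026) proposed a model in which the question is quantitative. Tokens carry a hidden direction, their class labels are correlated across positions, and each sequence is pooled into one vector. The direction is then estimated by principal component analysis (PCA). For a fixed weight vector $w$, the relevant signal-to-noise ratio (SNR) is $\|\mu\|^2w^\top Rw/\|w\|^2$, so the best fixed weights form the top eigenvector of $R$. That paper leaves data-dependent weights, multiple heads and multiple layers as open problems.

We solve the corresponding optimization problems, allowing the context length to be proportional to the dimension. We obtain **(1)** one formula for the SNR of every attention mechanism, and the resulting PCA alignment (Theorems 1–2); **(2)** the exact optimum over all mechanisms, with weights that attain it (Theorem 3); **(3)** the exact optimum at each pooling depth, for any fixed number of heads (Theorem 4); and **(4)** the SNR of a softmax head as a function of its temperature (Proposition 1).

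**Related work.** The BBP transition and its eigenvector formulas are due to Baik et al. (2005), Baik and Silverstein (2006) and Paul (2007). Bloemendal et al. (2016) showed that leading sample eigenvectors remain biased towards a subcritical spike. For $R=I$, the value attained by our optimal rule agrees with their formula, and the resulting estimator is the distributed PCA of Fan et al. (2019). The new points are optimality over all mechanisms, positional correlations and the dependence on depth.

Theorem 1 is an analogue of the resolvent formula of Brennecke et al. (2022) for the Sherrington–Kirkpatrick model; see also El Alaoui and Gaitonde (2022). Our spins are dependent under the prior. We replace their arguments by a Gaussian comparison, using the Hermite expansion familiar from low-degree analysis (Kunisky et al., 2019).

For adaptive matrix–vector queries, Simchowitz et al. (2018) bound the number of rounds needed to find a spike, and Celentano et al. (2020) determine the optimal overlaps of order one for first-order methods. Here the squared overlap is of order $1/d$, and its exact constant decides recovery. Finally, Truong (2026) and Maulen-Soto and Boyer (2026) study attention parameters that align with a signal during training. Our mechanisms must extract the signal from the context.

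## 2 Sequence Statistical Model

### 2.1 Sequence data

Write $\theta=\|\mu\|^2$ and $u=\mu/\|\mu\|$, with $u$ uniform on the unit sphere $\mathbb S^{d-1}$. A sequence is
$$X=\sqrt\theta\,u\,\xi^\top+Z\in\mathbb R^{d\times T}.\tag{1}$$
The entries of $Z$ are i.i.d. $\mathcal N(0,1)$. The signs $\xi\in\{\pm1\}^T$ satisfy $\xi\overset{d}{=}-\xi$ and $\mathbb E\xi\xi^\top=R$, and $u,\xi,Z$ are independent. The sequences $X^{(1)},\dots,X^{(N)}$ are i.i.d. given $u$. The following two assumptions hold throughout.

**Assumption 1 (Growth rates).** $d,N\to\infty$ with $d/N\to\gamma\in(0,\infty)$, $\phi:=T/d=O(1)$, and $\theta>0$ fixed.

**Assumption 2 (Weak dependence).**

(a) For each $j\ge2$, the joint cumulants satisfy $\max_{t_1}\sum_{t_2,\dots,t_j}|\kappa(\xi_{t_1},\dots,\xi_{t_j})|\le C_j$, with $C_j$ independent of $d$.

(b) For an independent copy $\xi'$, some $\varepsilon_d\to0$ and all real $t$,
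$$\log\mathbb E e^{t\langle\xi,\xi'\rangle}\le \tfrac12\|R\|_F^2t^2+\varepsilon_d\,d\,t^4 .$$

**Lemma 1.** *Assumption 2 holds for every symmetric sign law when $T=O(1)$. For arbitrary $T$, it holds for every symmetric two-state Markov chain, possibly inhomogeneous, with $\|R\|=O(1)$.*

*Proof.* See Appendix A. ∎

The Markov case includes independent signs and Seddik's prefix model with a bounded prefix.

### 2.2 Attention mechanisms

A *mechanism* is any measurable map $c:\mathbb R^{d\times T}\to\mathbb S^{d-1}$. It may depend on $\theta$ and on the law of $\xi$. Every transformer with a normalized output is a mechanism, provided its parameters are independent of $u$ and of the data. We define
$$\rho(c)=d\,\mathbb E\langle c(X),u\rangle^2-1,\qquad S=\frac dN\sum_{n=1}^Nc(X^{(n)})\,c(X^{(n)})^\top .$$

A mechanism is *equivariant* if $c(OX)=\pm Oc(X)$ for all orthogonal $O$. This holds for $c=Xw/\|Xw\|$ whenever $w$ is a function of the scores $X^\top X$. For fixed $w$ one has $\rho=\theta\,w^\top Rw/\|w\|^2+o(1)$, which is Seddik's SNR. Its maximum is
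$$\rho_0=\theta\lambda_{\max}(R).$$

### 2.3 Scope of the model

A sequence of distinct tokens from a Gaussian embedding table has exactly the law (1), after averaging over the table. Our results on $\rho$ therefore hold for every vocabulary size $V$ if tokens are drawn without replacement within a sequence. The results on $S$ also use independence between sequences. They describe the large-vocabulary regime, for which $V\gg(NT)^2$ suffices.

## 3 Main Results

### 3.1 One formula for all mechanisms

Let $\Lambda=\theta R$, with eigenvalues $s_1,\dots,s_T$, and set
$$\eta=\frac1d\sum_is_i^2,\qquad h=1+\theta\phi,\qquad B=\Lambda(I+\Lambda)^{-1},\qquad A=\frac1dXBX^\top .$$
The parameter $\eta$ measures the information in one sequence. It is of the same order as $T/d$. For $\eta<1$, define
$$\varepsilon_0=\frac{(1-\sqrt\eta)^2}{2(1+\rho_0)},\qquad \mathcal G=\{\|A\|\le h-\varepsilon_0\},\qquad K=(hI-A)^{-1}\mathbf 1_{\mathcal G}.$$
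Unmarked matrix norms are operator norms.

**Theorem 1 (SNR formula).** *If $\limsup\eta<1$, then $\mathbb P(\mathcal G)\to1$ and*
$$\mathbb E\,\big\|\,d\,\mathbb E[uu^\top\mid X]-K\,\big\|\to0 .$$
*Consequently, uniformly over all mechanisms,*
$$1+\rho(c)=\mathbb E\big[c(X)^\top K\,c(X)\big]+o(1).\tag{2}$$

*Proof.* See Appendix B. ∎

The operator norm is needed here, because a mechanism can choose the single best direction after seeing $X$.

### 3.2 Spike behavior of the sample covariance

Let $\hat u_S$ be the top eigenvector of $S$, and put
$$\mathcal A_\gamma(\rho)=\frac{1-\gamma/\rho^2}{1+\gamma/\rho}\quad\text{if }\rho>\sqrt\gamma,\qquad \mathcal A_\gamma(\rho)=0\quad\text{otherwise}.$$

**Theorem 2 (Alignment).** *If $\limsup\eta<1$, every sequence of equivariant mechanisms satisfies $\langle\hat u_S,u\rangle^2-\mathcal A_\gamma(\rho(c))\to0$ in probability.*

*Proof.* See Appendix C. ∎

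Thus recovery depends on the mechanism only through $\rho$. Since $\mathcal A_\gamma$ is nondecreasing, it remains to maximize $\rho$.

## 4 Optimal Attention Weights

Both optima below are expressed through the function
$$\sigma(z)=\frac1d\sum_{i=1}^T\frac{s_i^2}{z-s_i},\qquad z>\rho_0 .$$

### 4.1 Unrestricted mechanisms

**Theorem 3 (Optimal content-dependent attention).** *Let $w^\star(X)$ be the top eigenvector of $R(I+\theta R)^{-1}X^\top X$, and let $c^\star=Xw^\star/\|Xw^\star\|$.*

**(a)** *If $\limsup\eta<1$, then both $\sup_c\rho(c)$ and $\rho(c^\star)$ equal $\rho^\star+o(1)$, where*
$$\frac1{1+\rho^\star}=\max_{z>\rho_0}\Big\{\frac1{1+z}-\sigma(z)\Big\}.\tag{3}$$
*Moreover,*
$$\frac{1+\rho_0}{1-\eta}\le1+\rho^\star\le\frac{1+\rho_0}{(1-\sqrt\eta)^2},\tag{4}$$
*with equality on the right when $R=I$.*

**(b)** *If $\liminf\eta>1$, then $\liminf\rho(c^\star)/d>0$, and with this mechanism $\langle\hat u_S,u\rangle^2\to1$ in probability.*

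*Proof.* See Appendix D. ∎

There are three regimes. For $T=o(d)$, (4) gives $\rho^\star=\rho_0+o(1)$, so Seddik's fixed weights are optimal even among arbitrary transformers. For $T\asymp d$ and $\eta<1$, dependence on content multiplies $1+\rho$ by at least $1/(1-\eta)$. For $\eta>1$, the SNR is of order $d$.

### 4.2 Mechanisms of bounded depth

An attention-pooling head accesses $X$ through two operations: a *score* $q\mapsto X^\top q$ and a *read* $w\mapsto Xw$. A mechanism has *depth $L$ and $H$ heads* if it proceeds as follows.

- Layer $0$ makes at most $H$ reads.
- Each of layers $1,\dots,L$ makes at most $H$ simultaneous scores, followed by at most $H$ reads.
- Every $q$, every $w$ and the output are arbitrary measurable functions of the preceding answers.

This permits arbitrary query, key and value matrices, additive positional biases, masks, any function in place of the softmax, and any network acting on the pooled vectors. It is the structure of latent cross-attention (Jaegle et al., 2021). Networks that update all $T$ tokens fall outside this class and are covered by Theorem 3.

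For $z>\rho_0$, define $\psi_\rho(z)$ by
$$\frac1{1+\psi_\rho(z)}=\frac1{1+\rho}+\sigma(z).$$
Let $\rho_L$ be the unique solution of
$$\psi_\rho^{\circ L}(\rho)=\rho_0,\tag{5}$$
where $\psi_\rho^{\circ L}$ is the $L$-fold iterate. For $L=0$ this gives $\rho_0$.

**Theorem 4 (Exact depth hierarchy).** *Suppose $\limsup\eta<1$, and fix $L\ge0$ and $H\ge1$. The supremum of $\rho(c)$ over mechanisms of depth $L$ with $H$ heads is $\rho_L+o(1)$. It is attained by an equivariant one-head mechanism whose weights are linear in the current scores, up to normalization. Furthermore,*
$$\rho_0<\rho_1<\dots<\rho^\star,\qquad \frac1{1+\rho_L}-\frac1{1+\rho^\star}\le\frac1L\quad(L\ge1).$$
*If $\liminf\phi>0$, each gap $\rho_L-\rho_{L-1}$ is bounded away from zero.*

*Proof.* See Appendix E. ∎

**Phase transition thresholds.** By Theorems 2–4, for $\limsup\eta<1$ the best alignment over equivariant mechanisms is $\mathcal A_\gamma(\rho^\star)+o(1)$. At depth $L$ it is $\mathcal A_\gamma(\rho_L)+o(1)$. The sharp recovery thresholds are therefore $\rho^\star=\sqrt\gamma$ and $\rho_L=\sqrt\gamma$. For $R=I$, fixed weights require $\theta>\sqrt\gamma$, whereas optimal attention requires only
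$$\frac{1+\theta}{(1-\theta\sqrt\phi)^2}>1+\sqrt\gamma .$$

## 5 A Particular Case: Causal Softmax Attention

Let $c^\tau$ be the normalized output of a head in which the last token attends to its predecessors:
$$w_t\propto\exp\big(\tau\langle X_T,X_t\rangle/\sqrt d\big)\quad(t<T),\qquad w_T=0 .$$
Write $\bar r=\mathbf 1^\top R\mathbf 1/T$.

**Proposition 1 (Softmax SNR).** *If $\liminf\phi>0$ and $\limsup\eta<1$, then for each fixed $\tau$,*
$$\rho(c^\tau)=\theta+\theta\,\frac{\bar r-1+(1+\theta)(2+\theta)\,\phi\tau^2}{e^{\tau^2}+\phi\tau^2}+o(1).$$

*Proof.* See Appendix F. ∎

At $\tau=0$ this is the mean-pooling value $\theta\bar r$. For $R=I$ it is increasing in $\tau^2e^{-\tau^2}$, so the best positive value is $\tau=1$ for all admissible $\theta$ and $\phi$. This is the scaling of Vaswani et al. (2017), including its constant.

The table evaluates our formulas at $R=I$, $T=d$ and $\theta=0.8$. In this example all fixed weight vectors have the same SNR as a single token.

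| Mechanism | SNR $\rho$ | Critical $N/d=\rho^{-2}$ |
|---|---|---|
| Any fixed weights | 0.80 | 1.56 |
| Softmax, $\tau=1$ | 1.88 | 0.28 |
| Best at depth 1 | 2.93 | 0.12 |
| Best at depth 2 | 5.42 | 0.034 |
| Best overall | 44 | 0.00052 |

## 6 Conclusion

In this model, dependence on content improves on fixed weights exactly when the context length is comparable to the dimension. Below the one-sequence threshold, (3) gives the total available gain and (5) gives the part reached by $L$ pooling layers.

**Extensions and open problems.** We do not treat *(i)* the spectrum of $S$ when sequences share a vocabulary of size $V\asymp d$; *(ii)* the critical window $\eta\to1$, or bounded depth for $\eta>1$; *(iii)* estimators other than PCA applied to the pooled vectors.

## References

- J. Baik, G. Ben Arous, S. Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.
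- J. Baik, J. Silverstein (2006). Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.* 97.
- A. Bandeira, G. Cipolloni, D. Schröder, R. van Handel (2024). Matrix concentration inequalities and free probability II. arXiv:2406.11453.
- A. Bloemendal, A. Knowles, H.-T. Yau, J. Yin (2016). On the principal components of sample covariance matrices. *Probab. Theory Related Fields* 164.
- E. Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.
- C. Brennecke, A. Schertzer, C. Xu, H.-T. Yau (2022). The two point function of the SK model without external field at high temperature. arXiv:2212.14476.
- M. Celentano, A. Montanari, Y. Wu (2020). The estimation error of general first order methods. *COLT*.
- R. Couillet, Z. Liao (2022). *Random Matrix Methods for Machine Learning*. Cambridge University Press.
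- A. El Alaoui, J. Gaitonde (2022). Bounds on the covariance matrix of the Sherrington–Kirkpatrick model. arXiv preprint.
- J. Fan, D. Wang, K. Wang, Z. Zhu (2019). Distributed estimation of principal eigenspaces. *Ann. Statist.* 47.
- A. Jaegle et al. (2021). Perceiver: general perception with iterative attention. *ICML*.
- D. Kunisky, A. Wein, A. Bandeira (2019). Notes on computational hardness of hypothesis testing. arXiv:1907.11636.
- R. Maulen-Soto, C. Boyer (2026). Attention-based PCA. arXiv:2605.18315.
- C. Newman (1975). Inequalities for Ising models and field theories which obey the Lee–Yang theorem. *Comm. Math. Phys.* 41.
- D. Paul (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17.
- M. E. A. Seddik (2026). How does attention help? Insights from random matrices on signal recovery from sequence models. arXiv:2605.06826.
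- J. Silverstein, Z. Bai (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54.
- M. Simchowitz, A. El Alaoui, B. Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.
- L. V. Truong (2026). Asymptotic signal subspace recovery in softmax attention models. arXiv:2606.22406.
- A. Vaswani et al. (2017). Attention is all you need. *NeurIPS*.

## Appendix A. Preliminaries (Lemma 1)

Constants $C$ do not depend on $d$ and may change between lines. All estimates are for large $d$.

**Proof of Lemma 1.** For bounded $T$, part (a) is immediate. The variable $\langle\xi,\xi'\rangle$ is bounded and symmetric with variance $\|R\|_F^2$. Part (b) follows from Taylor's formula for $|t|\le1$, and from the bound $T|t|$ for $|t|>1$.

For a Markov chain, write $\xi_{t+1}=\epsilon_t\xi_t$, where $\xi_1$ is uniform and the $\epsilon_t$ are independent signs with means $r_t$. Flipping the signs at some positions, we may assume $r_t\ge0$. Then $R_{st}=r_s\cdots r_{t-1}$. If $R_{s,s+m}>1/2$, a principal block of size $m+1$ has all entries above $1/2$, so $m+1<2\|R\|$. By multiplicativity, $R_{st}$ decays exponentially in $|s-t|$, uniformly in $d$.

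For $t_1\le\dots\le t_j$, the cumulant is a fixed polynomial in the numbers $R_{t_it_{i+1}}$. By independence it vanishes when any one of them is zero. It is therefore bounded by a constant times their product, which proves (a).

The products $\xi_t\xi_t'$ form a zero-field ferromagnetic Ising chain with correlations $r_t^2$. Newman (1975) proved that the total magnetization $Y$ of a zero-field Ising ferromagnet satisfies $\mathbb Ee^{tY}\le e^{t^2\mathbb EY^2/2}$. This gives (b), the case $r_t=1$ following by continuity. ∎

Assumption 2(a) implies $\|R\|\le C_2$. The fourth-moment formula and Schur's test also give, for symmetric $F$ and $y=X^\top u$,
$$\operatorname{Var}(y^\top Fy)\le\big(2\|I+\Lambda\|^2+\theta^2C_4\big)\|F\|_F^2.\tag{6}$$
In particular, $\langle y,w\rangle$ has bounded fourth moment for a fixed unit vector $w$. Since $\|Xw\|^2=\langle y,w\rangle^2+\chi^2_{d-1}$ with independent summands, this justifies the fixed-weight formula of Section 2.2.

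**Random matrix facts.** Let $\mathbb Q$ be the law under which $X$ has i.i.d. standard Gaussian entries. Put $\bar X=X/\sqrt d$ and $W=B^{1/2}\bar X^\top\bar XB^{1/2}$. The function
$$f(m)=\frac1m+\frac1d\operatorname{tr}B(I-mB)^{-1},\qquad 0<m<1/\|B\|,$$
is strictly convex. Let $\lambda_+$ be its minimum, attained at $m_+$. We use three known results.

**(F1)** For each $\varepsilon>0$, $\mathbb Q(|\,\|A\|-\lambda_+|>\varepsilon)\le e^{-d/C}$.

This is Corollary 2.3 of Bandeira et al. (2024), applied to the self-adjoint dilation of $\bar XB^{1/2}$. To identify the centering, let $b_i$ be the eigenvalues of $B$. By symmetry and convexity, Lehner's formula (their equation (1.6)) reduces to
$$\inf_{x,y_i>0}\max\Big\{\frac1x+\frac1d\sum_ib_iy_i,\ \max_i\Big(\frac1{y_i}+b_ix\Big)\Big\}=\sqrt{\lambda_+}.$$

**(F2)** Suppose $m<m_+$, and $\lambda=f(m)$ is bounded and at least $\lambda_++\varepsilon$. For deterministic $F$ of bounded norm, in $\mathbb Q$-probability,
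$$\tfrac1d\operatorname{tr}(\lambda-A)^{-1}-m\to0,\qquad \tfrac1d\operatorname{tr}F\big[\lambda(\lambda-W)^{-1}-(I-mB)^{-1}\big]\to0 .$$
See Silverstein and Bai (1995) and Couillet and Liao (2022, Chapter 2).

**(F3)** For $N$ Gaussian samples with covariance $I+(\beta-1)uu^\top$, the top sample eigenvalue converges to $\ell(\beta)$. Here $\ell(\beta)=\beta+\gamma\beta/(\beta-1)$ if $\beta>1+\sqrt\gamma$, and $\ell(\beta)=(1+\sqrt\gamma)^2$ otherwise (Baik and Silverstein, 2006).

**The spectral gap.** Direct substitution gives
$$f(1)=h,\qquad f'(1)=\eta-1,\qquad h-f(1+1/z)=\frac1{1+z}-\sigma(z).$$
If $\eta<1$, it follows that $m_+>1$ and
$$h-\lambda_+=\frac1{1+\rho^\star}.\tag{7}$$
Inserting $\eta/(1+z)\le\sigma(z)\le\eta/(z-\rho_0)$ into (3) proves (4). The upper bound on $\sigma$ is an equality for $R=I$. In particular $h-\lambda_+\ge2\varepsilon_0$, so $\mathbb Q(\mathcal G^c)\le e^{-d/C}$ when $\limsup\eta<1$.

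## Appendix B. The SNR Formula (Theorem 1)

We first replace the signs by Gaussian variables, and then compute the Gaussian posterior. For a finite measure $\pi$ on $\mathbb R^T$, set
$$M_\pi(X)=d\,\mathbb E_u\!\int uu^\top e^{\sqrt\theta\,u^\top X\xi-\theta\|\xi\|^2/2}\,\pi(d\xi),\qquad \mathcal L_\pi=\tfrac1d\operatorname{tr}M_\pi .$$
If $\pi$ is a probability measure and $\mathbb P_\pi$ is the law (1) with $\xi\sim\pi$, then $\mathcal L_\pi=d\mathbb P_\pi/d\mathbb Q$ and $M_\pi/\mathcal L_\pi=d\,\mathbb E_\pi[uu^\top\mid X]$.

From now on, $\pi$ is the law of the signs and $\nu=\mathcal N(0,R)$. Choose $\eta'$ and $a>1$ with $\limsup\eta<\eta'$ and $a^2\eta'<1$. Let $\nu'$ be the restriction of $\nu$ to $\Omega=\{\theta^2\xi^\top R\xi\le\eta'd\}$. Gaussian concentration gives $\nu(\Omega^c)\le e^{-d/C}$. Since $M_\nu-M_{\nu'}$ is positive semidefinite,
$$\mathbb E_{\mathbb Q}\|M_\nu-M_{\nu'}\|\le d\,\nu(\Omega^c)\to0.\tag{8}$$

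**Step 1: Second moments.** The overlap $p=\langle u,u'\rangle$ of two independent uniform directions has density at most $\sqrt d\,e^{-(d-3)p^2/2}$. For $\varpi\in\{\pi,\nu'\}$ and $|t|\le a\theta$,
$$\iint e^{t\langle\xi,\xi'\rangle}\,d\varpi\,d\varpi\le e^{\eta'dt^2/(2\theta^2)}.\tag{9}$$
For $\pi$ this follows from Assumption 2(b). For $\nu'$, enlarge one factor to $\nu$, integrate it, and use the definition of $\Omega$.

Taking $t=\theta p$ and averaging over $p$ gives $\mathbb E_{\mathbb Q}\mathcal L_\varpi^2\le C$. By Cauchy–Schwarz, every event $E$ depending on $X$ satisfies
$$\mathbb P_\pi(E)+\mathbb P_\nu(E)\le C\sqrt{\mathbb Q(E)}+e^{-d/C}.\tag{10}$$
Thus $\mathcal G^c$ is exponentially unlikely under both laws.

Replace $d\,uu^\top$ by $u^{\otimes6}$ in the definition of $M_\pi$. By (9), the resulting tensor has mean squared Euclidean norm at most $\mathbb E[p^6e^{\eta'dp^2/2}]\le Cd^{-3}$ under $\mathbb Q$. Pairing it with $c^{\otimes6}$ gives, for every mechanism,
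$$\mathbb E\langle c,u\rangle^6\le Cd^{-3/2}.\tag{11}$$

**Step 2: High Hermite degrees.** Expand $M_\varpi$ in Hermite polynomials of $X$. Odd degrees vanish by the symmetry $u\mapsto-u$. The component of degree $2k$ is $M_k[\mathsf t_k^\varpi]$, where $\mathsf t_k^\varpi=\int\xi^{\otimes2k}d\varpi$ and
$$M_k[\mathsf t]=\frac{d\,\theta^k}{(2k)!}\,\mathbb E_u\Big[uu^\top\big\langle\mathsf t,:\!(X^\top u)^{\otimes2k}\!:\big\rangle\Big].$$
The colons denote Wick products. For symmetric $\mathsf t$,
$$\mathbb E_{\mathbb Q}\|M_k[\mathsf t]\|_F^2=\frac{d^2\theta^{2k}}{(2k)!}\,\mathbb E[p^{2k+2}]\,\|\mathsf t\|^2.\tag{12}$$
Put $\Delta_k=\mathsf t_k^\pi-\mathsf t_k^{\nu'}$ and
$$D(t)=\iint e^{t\langle\xi,\xi'\rangle}\,d(\pi-\nu')\,d(\pi-\nu')=\sum_k\frac{t^{2k}}{(2k)!}\|\Delta_k\|^2 .$$
Then
$$\sum_ka^{2k}\,\mathbb E_{\mathbb Q}\|M_k[\Delta_k]\|_F^2=d^2\,\mathbb E\big[p^2D(a\theta p)\big].\tag{13}$$

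We show that the right side is bounded. Dropping the negative cross term in $D$ and using (9), the region $|p|>d^{-1/3}$ contributes $o(1)$. For $|t|\le a\theta d^{-1/3}$ we have $dt^4\to0$. With $e_t=\exp(t^2\|R\|_F^2/2)$, the terms of $D(t)$ satisfy the following bounds.

- The $\pi\otimes\pi$ integral is at most $e_t(1+Cdt^4)$, by Assumption 2(b).
- The $\nu'\otimes\nu'$ integral is at most $\det(I-t^2R^2)^{-1/2}\le e_t(1+Cdt^4)$.
- The $\pi\otimes\nu$ integral is $\int e^{t^2\xi^\top R\xi/2}d\pi\ge e_t$, by Jensen's inequality. By Cauchy–Schwarz, replacing $\nu$ by $\nu'$ loses at most $\nu(\Omega^c)^{1/2}e^{t^2\|R\|T}\le e^{-d/C}$.

Hence $D(t)\le Cdt^4e_t+2e^{-d/C}$. The right side of (13) is therefore at most $Cd^3\,\mathbb E[p^6e^{a^2\eta'dp^2/2}]+o(1)\le C$. By orthogonality of different degrees, for every $k_0$,
$$\mathbb E_{\mathbb Q}\Big\|\sum_{k>k_0}M_k[\Delta_k]\Big\|_F^2\le Ca^{-2k_0}.\tag{14}$$

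**Step 3: Fixed Hermite degrees.** Fix $k$. The tensor $\mathsf t_k^\nu-\mathsf t_k^{\nu'}$ is exponentially small, so by (12) we may replace $\Delta_k$ by $\mathsf t=\mathsf t_k^\pi-\mathsf t_k^\nu$. This vanishes for $k\le1$. For $k\ge2$, it is a sum of products of cumulants, over partitions of the $2k$ indices into even blocks that are not all pairs. Each such partition has at most $k-1$ blocks.

Expand $\mathbb E_{\mathbb Q}\operatorname{tr}M_k[\mathsf t]^4$ using four independent directions $u_i$, with overlaps $p_{ij}$. Wick's formula pairs the indices of the four copies of $\mathsf t$, with no pair inside a copy. Let $n_{ij}$ be the number of pairs joining copies $i$ and $j$, so that $\sum_{i<j}n_{ij}=4k$. We obtain boundedly many terms of the form
$$C\,d^4\;\mathbb E\Big[p_{12}p_{23}p_{34}p_{14}\prod_{i<j}p_{ij}^{n_{ij}}\Big]\cdot\Gamma,$$
where $\Gamma$ is a full contraction of at most $4k-4$ cumulant tensors.

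Form a multigraph whose vertices are these tensors and whose edges are the pairs. Each connected component contributes a factor $O(T)$ to $\Gamma$. Indeed, order its vertices so that each one after the first has an earlier neighbor. Sum out the indices in reverse order using Assumption 2(a). Every vertex costs a constant, except the first, which costs $O(T)$.

Each component has at least two vertices, so $\Gamma=O(d^{2k-2})$. The overlap expectation is $O(d^{-2k-2})$. One of these two bounds can always be improved.

- If $n_{12}$ is even, then $p_{12}$ has an odd exponent. The six variables $\sqrt d\,p_{ij}$ converge with all moments to independent standard Gaussians. The overlap expectation is therefore $o(d^{-2k-2})$.
- If $n_{12}$ is odd, some component has at least three vertices, because a two-vertex component contributes an even number to $n_{12}$. There are then at most $2k-3$ components, and $\Gamma=O(d^{2k-3})$.

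Thus $\mathbb E_{\mathbb Q}\|M_k[\mathsf t]\|^4\to0$. Combining this with (8) and (14), and letting $k_0\to\infty$,
$$\mathbb E_{\mathbb Q}\|M_\pi-M_\nu\|\to0.\tag{15}$$

**Step 4: The Gaussian posterior.** Under $\mathbb P_\nu$, integrating out $\xi$ shows that the posterior of $u$ has density proportional to $\exp(\frac d2u^\top Au)$ on the sphere. Write $\mathbb E_X$ for its expectation and $\mathcal M=d\,\mathbb E_Xuu^\top$.

The tangent field $u\mapsto(I-uu^\top)v\,\langle v',u\rangle$ has divergence $\langle v,v'\rangle-d\langle v,u\rangle\langle v',u\rangle$. Integration by parts for all $v,v'$ gives
$$I-\mathcal M+A\mathcal M-d\,\mathbb E_X\big[(u^\top Au)\,uu^\top\big]=0.$$
With $\zeta=u^\top Au-\theta\phi$, this reads
$$(hI-A)\mathcal M=I-d\,\mathbb E_X[\zeta\,uu^\top].$$
The last term has norm at most $d^{-1/4}\|\mathcal M\|+r$, where $r=d\,\mathbb E_X[|\zeta|\mathbf 1_{|\zeta|>d^{-1/4}}]$.

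Under the joint law, $X^\top u\sim\mathcal N(0,I+\Lambda)$. Hence $\zeta$ is distributed as $d^{-1}\sum_is_i(G_i^2-1)$, with $G_i$ i.i.d. standard Gaussian. So $\mathbb E\zeta^8=O(d^{-4})$, and $\mathbb Er\to0$.

On $\mathcal G$, multiplying by $K$ gives $\|\mathcal M-K\|\le C(d^{-1/4}\|\mathcal M\|+r)$, and therefore $\|\mathcal M-K\|\le C(d^{-1/4}+r)$. On $\mathcal G^c$ we use $\|\mathcal M\|\le d$ and (10). It follows that $\mathbb E_{\mathbb Q}\|M_\nu-\mathcal L_\nu K\|\to0$.

**Step 5: Return to the signs.** We have $|\mathcal L_\pi-\mathcal L_\nu|\le\|M_\pi-M_\nu\|$ and $\|K\|\le C$. So (15) and Step 4 give $\mathbb E_{\mathbb Q}\|M_\pi-\mathcal L_\pi K\|\to0$, which is the first claim. Conditioning on $X$ in the definition of $\rho(c)$ gives (2). ∎

## Appendix C. Sample Eigenvector Alignment (Theorem 2)

By (2), $\rho(c)$ is bounded. Pass to a subsequence on which $1+\rho(c)\to\beta$. Multiply the pooled vectors by independent random signs, which does not change $S$. By equivariance,
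$$\sqrt d\,c(X^{(n)})=y_nu+\sqrt{d-y_n^2}\;\omega_n,$$
where the $y_n$ are i.i.d. and the $\omega_n$ are independent uniform unit vectors in $u^\perp$.

By (11), $\mathbb Ey_n^4\le(\mathbb Ey_n^2\,\mathbb Ey_n^6)^{1/2}=O(d^{3/4})$. Hence $N^{-1}\sum_ny_n^2\to\beta$ and $\max_ny_n^2/d\to0$ in probability.

Write $\omega_n=G_n/\|G_n\|$, with $G_n$ standard Gaussian in $u^\perp$. Replacing $\sqrt{d-y_n^2}\,\omega_n$ by $G_n$ changes $S$ by $o_P(1)$ in norm. The matrix $(G_n)_n$ is invariant under right rotations, so the law of the new covariance matrix depends on $(y_n)$ only through $\sum_ny_n^2$. Thus $S$ can be coupled within $o_P(1)$ to the model of (F3).

We extract the alignment by differentiating the top eigenvalue, as do Seddik (2026) and Bandeira et al. (2024). For $t>-1$, let $D_t=I+tuu^\top$. By (F3), $\|D_t^{1/2}SD_t^{1/2}\|\to\ell((1+t)\beta)$. The test vector $D_t^{-1/2}\hat u_S$ gives
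$$\frac t{1+t}\langle\hat u_S,u\rangle^2\le1-\frac{\ell(\beta)}{\ell((1+t)\beta)}+o_P(1).$$
The function $\ell$ is continuously differentiable. Letting $t\to0$ from both sides yields $\langle\hat u_S,u\rangle^2\to\beta\ell'(\beta)/\ell(\beta)=\mathcal A_\gamma(\beta-1)$. ∎

## Appendix D. Optimal Attention Weights (Theorem 3)

**Part (a).** The vector $c^\star$ is the top eigenvector of $A$, so it maximizes $c^\top Kc$ for every $X$. By (F1), (7) and (10), $\|K\|=1+\rho^\star+o_P(1)$. Since $K$ is bounded, (2) proves the claim. The bounds (4) were proved in Appendix A.

**Part (b).** Let $y=X^\top u$ and $\tilde y=B^{1/2}y/\sqrt d$. Then $W=W_0+\tilde y\tilde y^\top$, where $W_0$ is formed from the $d-1$ Gaussian rows orthogonal to $u$. It is independent of $\tilde y$ and satisfies (F1)–(F2). Also $\mathbb E\tilde y\tilde y^\top=\Lambda/d$. Define
$$J(m)=\frac md\sum_i\frac{b_i^2}{(1-b_i)(1-mb_i)},\qquad 0\le m\le1.$$
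On this interval $J'$ is bounded, $J(m)/m$ is increasing, $J(1)=\eta$, and $m^2f'(m)\le mJ(m)-1$.

The solution $m_0$ of $J(m_0)=1$ is therefore bounded away from $0$ and $1$. Take $m=m_0+\varepsilon$, with $\varepsilon$ small and fixed. Then $J(m)\ge1+\varepsilon$, and $f'\le-1/C$ on $[m,m+\varepsilon]$. Hence $m<m_+$ and $\lambda:=f(m)\ge\lambda_++1/C$. By (6) and (F2),
$$\tilde y^\top(\lambda-W_0)^{-1}\tilde y=\frac{\operatorname{tr}\Lambda(I-mB)^{-1}}{\lambda d}+o_P(1)=1+\frac{J(m)-1}{\lambda m}+o_P(1).$$
This exceeds $1$ with probability tending to one, which forces $\|W\|>\lambda$.

If $v$ is the top unit eigenvector of $W$, then $c^\star=\pm\bar XB^{1/2}v/\|W\|^{1/2}$. With probability tending to one,
$$\langle c^\star,u\rangle^2=\frac{\langle\tilde y,v\rangle^2}{\|W\|}\ge1-\frac{\|W_0\|}{\|W\|}\ge\frac1C .$$
This proves the SNR bound and gives $\|S\|\ge u^\top Su\ge d/C$ with probability tending to one. The compression $S_\perp$ of $S$ to $u^\perp$ is dominated by $\frac dN\sum_n\omega_n\omega_n^\top$, so $\|S_\perp\|=O_P(1)$. The same rank-one inequality gives $\langle\hat u_S,u\rangle^2\ge1-\|S_\perp\|/\|S\|\to1$. ∎

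## Appendix E. The Depth Hierarchy (Theorem 4)

**Step 1: The scalar recursion.** The function $\psi_\rho(z)$ is continuous and strictly increasing in both variables. It tends to $-1$ as $z\downarrow\rho_0$, and to $\infty$ as both variables tend to $\infty$. By induction, $\rho\mapsto\psi_\rho^{\circ L}(\rho)$ increases from $-1$ to $\infty$ on $(\rho_{L-1},\infty)$. So (5) has a unique solution, and $\rho_L>\rho_{L-1}$.

The maximizer in (3) is a fixed point of $\psi_{\rho^\star}$ lying in $(\rho_0,\rho^\star)$. All iterates started from $\rho^\star$ stay above it, so $\rho_L<\rho^\star$.

Fix $\rho=\rho_L$ and write $z_j=\psi_\rho^{\circ(L-j)}(\rho)$. Then $z_0=\rho_0$, $z_L=\rho$, and
$$\frac1{1+z_{j-1}}=\frac1{1+\rho}+\sigma(z_j).\tag{16}$$
By (3), each difference $\frac1{1+z_{j-1}}-\frac1{1+z_j}$ is at least $\frac1{1+\rho}-\frac1{1+\rho^\star}$. Their sum is less than $1$, which gives the bound $1/L$.

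If $\eta\to0$, the theorem follows from Theorem 3(a), using fixed weights for attainment. By passing to subsequences, we may therefore assume $\eta\ge1/C$.

The difference above equals $\sigma(\rho)\ge\eta/\rho$ for $j=L$. For $j<L$ it equals $\sigma(z_j)-\sigma(z_{j+1})\ge\eta(z_{j+1}-z_j)/\rho^2$. Hence all gaps $z_j-z_{j-1}$ are at least $1/C$. The same fact at depth $L-1$ shows that $t\mapsto\psi_t^{\circ(L-1)}(t)$ is $C$-Lipschitz on $[\rho_{L-1},\rho_L]$. Its values at the endpoints are $z_0$ and $z_1$, so $\rho_L-\rho_{L-1}\ge1/C$.

By (2), (10) and boundedness of $K$, it now suffices to study $c^\top Kc$ in probability under $\mathbb Q$. We work under $\mathbb Q$ for the rest of this appendix.

**Step 2: Conditioning on the answers.** Let $\mathcal U$ be the span of the queries $q$ used so far, and $\mathcal W$ the span of the weights $w$. By Gram–Schmidt and by adding dummy operations, we may assume that each family is orthonormal and that their numbers are fixed. The new information in a read or a score is, respectively,
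$$a=P_{\mathcal U}^\perp\bar Xw,\qquad b=P_{\mathcal W}^\perp\bar X^\top q .$$
Let $\hat X=\sum aw^\top+\sum qb^\top$, summed over the operations performed. Given their answers,
$$\bar X\overset d=\hat X+P_{\mathcal U}^\perp\bar X'P_{\mathcal W}^\perp,\tag{17}$$
where $\bar X'$ is an independent copy of $\bar X$. This follows by induction from the independence of orthogonal Gaussian projections, as in Bolthausen (2014).

In particular, given the past, a new $a$ is $\mathcal N(0,P_{\mathcal U}^\perp/d)$, and the new vectors $b$ of one layer are i.i.d. $\mathcal N(0,P_{\mathcal W}^\perp/d)$.

For $(g,v)\in\mathbb R^d\times\mathbb R^T$, write $x=\Lambda^{1/2}v$ and define
$$\mathcal E(g,v)=\|g\|^2+\|v\|^2+\theta\phi\|P_{\mathcal U}g\|^2+\|P_{\mathcal W}x\|^2-2g^\top\hat Xx .$$
We identify quadratic forms with symmetric matrices. The subscripts $11$ and $22$ refer to the $g$ and $v$ blocks.

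**Lemma 2.** *With probability tending to one, $C^{-1}I\preceq\mathcal E\preceq CI$. Every unit vector $c$ determined by the answers satisfies $c^\top Kc=c^\top(\mathcal E^{-1})_{11}c+o_P(1)$.*

*Proof.* Consider the form
$$\mathcal H(g,v)=h\|g\|^2+\|v\|^2+\|x\|^2-2g^\top\bar Xx .$$
On $\mathcal G$ we have $C^{-1}I\preceq\mathcal H\preceq CI$, and Schur complements give
$$(\mathcal H^{-1})_{11}=K,\qquad(\mathcal H^{-1})_{22}=(I+\Lambda)^{-1/2}\,h(h-W)^{-1}(I+\Lambda)^{-1/2}.$$
Let $\mathcal K=\chi(\|A\|)\mathcal H^{-1}$, where $\chi$ is a Lipschitz cutoff equal to $1$ below $h-3\varepsilon_0/2$ and to $0$ above $h-\varepsilon_0$. Then $\mathcal K$ is bounded and Lipschitz in $\bar X$, and $\chi=1$ outside an exponentially unlikely event. By (F2) at $m=1$,
$$\tfrac1d\operatorname{tr}\mathcal K_{11}=1+o_P(1),\qquad\tfrac1d\operatorname{tr}\Lambda\mathcal K_{22}=\theta\phi+o_P(1).\tag{18}$$

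Let $\mathbb E'$ denote expectation given the answers. Write $\mathcal H=\hat{\mathcal H}-Y$, where $\hat{\mathcal H}$ has $\hat X$ in place of $\bar X$. By (17), $Y$ is conditionally centered Gaussian. Integration by parts gives
$$\mathbb E'[Y\mathcal K]=\mathbb E'[\tilde Y\mathcal K\tilde Y\mathcal K]+o_P(1),$$
where $\tilde Y$ is a conditionally independent copy of $Y$. The error comes from the cutoff. Its integrand is polynomially bounded and supported on the exponentially unlikely event.

Averaging $\tilde Y\mathcal K\tilde Y$ over $\tilde Y$ gives off-diagonal blocks of norm $O(1/d)$, and diagonal blocks
$$\tfrac1d\operatorname{tr}\big(P_{\mathcal W}^\perp\Lambda^{1/2}\mathcal K_{22}\Lambda^{1/2}\big)P_{\mathcal U}^\perp,\qquad \tfrac1d\operatorname{tr}\big(P_{\mathcal U}^\perp\mathcal K_{11}\big)\,\Lambda^{1/2}P_{\mathcal W}^\perp\Lambda^{1/2}.$$
The spaces $\mathcal U,\mathcal W$ have bounded dimension, so (18) applies to these bounded traces. Taking $\mathbb E'$ in $\mathcal H\mathcal K=\chi I$ yields
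$$\Big(\hat{\mathcal H}-\operatorname{diag}\big(\theta\phi P_{\mathcal U}^\perp,\ \Lambda^{1/2}P_{\mathcal W}^\perp\Lambda^{1/2}\big)\Big)\,\mathbb E'\mathcal K=I+o_P(1)$$
in operator norm. The matrix in parentheses is $\mathcal E$.

With probability tending to one, $C^{-1}I\preceq\mathbb E'\mathcal K\preceq CI$. Hence $\mathcal E=(\mathbb E'\mathcal K)^{-1}+o_P(1)$. Finally, the Gaussian Poincaré inequality bounds the conditional variance of $c^\top\mathcal K_{11}c$ by $C/d$. ∎

**Step 3: The effect of one operation.** Define
$$F_z(g,v)=\mathcal E(g,v)-\frac{\|P_{\mathcal U}g\|^2}{1+\rho}-\frac{\|P_{\mathcal U}^\perp g\|^2}{1+z}-\frac{\|P_{\mathcal W}^\perp x\|^2}{z}.$$
We write $\approx$ for equality up to $o_P(1)(\|g\|^2+\|v\|^2)$, uniformly in $(g,v)$. At every stage, $F_z$ equals
$$\frac z{1+z}\|g\|^2+v^\top(I-\Lambda/z)v\tag{19}$$
plus a remainder. The remainder is a quadratic form, with bounded coefficients, in the inner products of $g$ and $x$ with the boundedly many earlier vectors $a,q$ and $b,w$.

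*A read.* Reading $w$ adds $(1+1/z)\langle x,w\rangle^2-2\langle g,a\rangle\langle x,w\rangle$ to $F_z$. The vector $a$ has norm $1+o_P(1)$, and its inner product with every earlier vector is $o_P(1)$. Writing $g=g'+\alpha a$ with $g'\perp a$, we obtain
$$F_z^{\rm new}(g,v)\approx F_z^{\rm old}(g',v)+\frac z{1+z}\Big(\alpha-\frac{1+z}z\langle x,w\rangle\Big)^2.\tag{20}$$

*The scores of layer $j$.* Put $z=z_j$, $z'=z_{j-1}$ and $\beta_i=\langle g,q_i\rangle$. The scores add
$$\Big(\theta\phi+\frac1{1+z}-\frac1{1+\rho}\Big)\sum_i\beta_i^2-2\sum_i\beta_i\langle x,b_i\rangle$$
to $F_z$. By Step 1, $(I-\Lambda/z)^{-1}$ is bounded. Complete the square in (19) by writing
$$v=v'+\sum_i\beta_i(I-\Lambda/z)^{-1}\Lambda^{1/2}b_i,\qquad x'=\Lambda^{1/2}v'.$$
The $b_i$ are independent centered Gaussians given the past. The shift therefore has a negligible effect on the remainder, and
$$b_i^\top\Lambda(I-\Lambda/z)^{-1}b_k=\mathbf 1_{i=k}\big(\theta\phi+\sigma(z)\big)+o_P(1).$$
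Using (16), we find
$$F_z^{\rm new}(g,v)\approx F_z^{\rm old}(g,v')-\Big(\frac1{1+z'}-\frac1{1+z}\Big)\sum_i\beta_i^2.$$
Expressing $F_z^{\rm old}$ through $F_{z'}^{\rm old}$ turns this into
$$F_z^{\rm new}(g,v)\approx F_{z'}^{\rm old}(g,v')+\Big(\frac1{1+z'}-\frac1{1+z}\Big)\|P_{\mathcal U^{\rm new}}^\perp g\|^2+\Big(\frac1{z'}-\frac1z\Big)\|P_{\mathcal W}^\perp x'\|^2.\tag{21}$$

**Step 4: The upper bound.** Before any operation, $F_{z_0}$ is the form (19), which is nonnegative because $z_0=\|\Lambda\|$. The additional terms in (20) and (21) are nonnegative. By induction, $F_{z_j}\succeq-o_P(1)I$ after layer $j$.

At $j=L$ we have $z_L=\rho$. Since $\mathcal E\succeq C^{-1}I$, this gives
$$(1+o_P(1))\,\mathcal E(g,v)\ge\frac{\|g\|^2}{1+\rho}\qquad\text{for all }(g,v).$$
Hence $\|(\mathcal E^{-1})_{11}\|\le1+\rho+o_P(1)$. By Lemma 2, $\rho(c)\le\rho_L+o(1)$ for every sequence of mechanisms in the class, and therefore for the supremum.

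**Step 5: A mechanism attaining the bound.** Start with $g=0$ and with $v$ a top unit eigenvector of $R$, so that $F_{z_0}(g,v)=0$. For $j=0,\dots,L$, perform the following operations, always with $x=\Lambda^{1/2}v$.

1. If $j\ge1$, score $q_j=a_{j-1}/\|a_{j-1}\|$ to obtain $b_j$. Add $\langle g,q_j\rangle(I-\Lambda/z_j)^{-1}\Lambda^{1/2}b_j$ to $v$.
2. Read $w_j=P_{\mathcal W}^\perp x/\|P_{\mathcal W}^\perp x\|$ to obtain $a_j$. Add $(1+1/z_j)\langle x,w_j\rangle a_j$ to $g$.

Output $c=g/\|g\|$. This mechanism is equivariant, and its output lies in the span of the tokens. For $j\ge1$, the weights $w_j$ are proportional to $P_{\mathcal W}^\perp\Lambda(z_j-\Lambda)^{-1}P_{\mathcal W}^\perp X^\top q_j$.

After each score $g\in\mathcal U$, and after each read $x\in\mathcal W$. All the additional terms in (20) and (21) therefore vanish. Also $\|g\|+\|v\|=O_P(1)$, and $\|g\|$ is bounded below because the $a_j$ are orthogonal. At the end,
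$$\mathcal E(g,v)=\frac{\|g\|^2}{1+\rho}+o_P(1).$$
Cauchy–Schwarz gives $\|g\|^4\le\mathcal E(g,v)\,g^\top(\mathcal E^{-1})_{11}g$. By Lemma 2, $c^\top Kc\ge1+\rho_L-o_P(1)$, which completes the proof. ∎

## Appendix F. Softmax Attention (Proposition 1)

The softmax head has depth one, and we again work under $\mathbb Q$. It reads the last coordinate vector $w_0$, obtaining $a_0=X_T/\sqrt d$. It then scores $q=a_0/\|a_0\|$, obtaining $b_t=\zeta_t/\sqrt d$ for $t<T$, with $\zeta_t$ i.i.d. standard Gaussian.

The softmax arguments are $\tau\|a_0\|\zeta_t$, and $\|a_0\|\to1$. The unit weight vector $w_1$ is therefore within $o_P(1)$ of the vector with entries $e^{\tau\zeta_t-\tau^2}/\sqrt T$, $t<T$. Put $k=\sqrt\phi\,\tau e^{-\tau^2/2}$. The diagonal entries of $\Lambda$ equal $\theta$ and its norm is bounded, so Chebyshev's inequality gives, up to $o_P(1)$,
$$\langle b,w_1\rangle=k,\qquad\langle\Lambda b,w_1\rangle=\theta k,\qquad w_0^\top\Lambda w_1=0,\qquad w_1^\top\Lambda w_1=\theta\big(1+(\bar r-1)e^{-\tau^2}\big).$$
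The output is proportional to $\bar Xw_1=\langle b,w_1\rangle q+a_1$.

The computations leading to (20) and (21) remain valid with $z=z'=\rho=\infty$, in which case $F_z=\mathcal E$. Write $g=g''+\alpha_0a_0+\alpha_1a_1$ with $g''\perp a_0,a_1$, and $v=v'+\alpha_0\Lambda^{1/2}b$. They give
$$\mathcal E\approx\|g''\|^2+\|v'\|^2+\big(\alpha_0-\langle x',w_0\rangle\big)^2+\big(\alpha_1-\theta k\alpha_0-\langle x',w_1\rangle\big)^2 .$$
Both sides are uniformly positive definite, so their inverses differ by $o_P(1)$. The inverse of the right side is the covariance of a Gaussian vector in which
$$\alpha_0=\langle x',w_0\rangle+G_0,\qquad\alpha_1=\theta k\alpha_0+\langle x',w_1\rangle+G_1,$$
where $x'\sim\mathcal N(0,\Lambda)$ and $G_0,G_1\sim\mathcal N(0,1)$ are independent. By Lemma 2, (2) and (10),
$$1+\rho(c^\tau)=\frac{\operatorname{Var}(k\alpha_0+\alpha_1)}{1+k^2}+o(1)=\frac{k^2(1+\theta)^3+1+\theta+\theta(\bar r-1)e^{-\tau^2}}{1+k^2}+o(1).$$
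Substituting $k^2=\phi\tau^2e^{-\tau^2}$ gives the stated formula. ∎
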